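\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}

\title{Projected subgradient methods for paraconvex optimization:\\
A short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahimi, Ghaderi, Moreau, and Ahookhosh established convergence and rates for
projected subgradient methods applied to paraconvex functions with a
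H\"olderian error bound. They treated constant, nonsummable diminishing,
square-summable, polynomially and geometrically decaying, and scaled Polyak
step-sizes, with a separate argument for each rule. We give a short,
self-contained proof of all these results with the same or better constants.
For prescribed step-sizes, it consists of one comparison lemma, proved by a
single convex combination, and a choice of radii for each rule. The scaled
Polyak step-size needs only telescoping sums. The proof also shows that
nonsummable diminishing step-sizes already make the whole sequences of
distances and function values converge, so square-summability is unnecessary.

\medskip\noindent
\textbf{Keywords} Nonsmooth nonconvex optimization, Paraconvex functions,
Projected subgradient methods, H\"olderian error bound, Linear convergence.

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C26, 90C25, 49J52.
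\end{abstract}

\section{Introduction}

The subgradient method is among the oldest algorithms of nonsmooth convex
optimization \cite{Polyak87,Shor}. Although slow in general, it converges
linearly for suitable step-sizes if the objective grows sharply away from its
minimizers \cite{Goffin,Polyak69,Shor}. This remains true locally for several
classes of nonconvex objectives, including some that arise in phase retrieval
and robust matrix recovery \cite{DDMP,RGMA}.

We consider the problem
\begin{equation}\label{eq:problem}
   \min_{x\in X} f(x),
\end{equation}
where $X\subseteq\R^n$ is closed and convex, and we denote its solution set by
$\Xs$. A projected subgradient method (PSM) moves a distance $\alpha_k$ along a
negative subgradient and projects the result onto $X$. The objective is assumed
to be $\nu$-paraconvex, a notion going back to Rolewicz \cite{Rolewicz} that
allows an error of order $\|x-y\|^{1+\nu}$ in the convexity inequality. It is
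also assumed to satisfy a H\"olderian error bound of order $\delta$.

Johnstone and Moulin \cite{JM} analyzed subgradient methods under such an error
bound for convex functions. Davis, Drusvyatskiy, MacPhee, and Paquette
\cite{DDMP} treated sharp weakly convex functions, the case $\nu=\delta=1$.
The range $1/(1+\nu)<\delta\le1$ is due to Rahimi, Ghaderi, Moreau, and
Ahookhosh \cite{RGMA}, and a variant for sharp relatively weakly convex
functions appears in \cite{RA}. Each of these works analyzes the step-size rules
one at a time. The main result of \cite{RGMA} is its convergence theory, stated
rule by rule as Theorem~4.3, Corollary~4.4, and Theorems~4.5--4.11 of the
revised arXiv version. We know of no other proof of that result in its full
generality, and our purpose is to give a simpler one.

\subsection{Contribution}

Near $\Xs$, the distances $d_k=\dist(x_k;\Xs)$ obey the familiar recurrence
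\[
   d_{k+1}^2\le d_k^2-\tau\alpha_k d_k^{\,p}+\alpha_k^2,
   \qquad p=1/\delta<2,
\]
with a constant $\tau>0$. If $d_k\le b_k$, then
$d_k^{\,p}\ge b_k^{p-2}d_k^2$, and the recurrence becomes affine in $d_k^2$.
A proposed bound $d_k\le b_k$ can therefore be checked by two inequalities that
do not involve the iterates. This leads to the following.

\begin{itemize}
\item[(i)] \textbf{One induction for all prescribed step-sizes.}
Confinement of the iterates, convergence, and every distance estimate follow
from Lemma~\ref{lem:comparison} by writing down radii $b_k$. This replaces the
invariance argument and the four separate inductions of \cite{RGMA}, together
with their case distinctions on the position of the iterate. It also replaces
the construction of a minimizing subsequence and the separate proof for
square-summable step-sizes.

\item[(ii)] \textbf{A self-contained proof at full strength.}
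We start from the definition of paraconvexity and use no lemma of \cite{RGMA},
no nonsmooth mean value theorem, and no external result on recursive sequences.
After each theorem we check that it contains the corresponding statement of
\cite{RGMA}. Several hypotheses turn out to be unnecessary, and subsequential
convergence of the distances and values improves to full convergence.
\end{itemize}

The ingredients have a history. Bounding the recurrence by its values at the two
ends of an interval is the device used for geometric step-sizes in
\cite[Theorem~5.1]{DDMP}, following Goffin \cite{Goffin}, and it occurs inside
several proofs of \cite{RGMA}. In the convex setting, Dwork et al.\
\cite[Theorem~11]{Dwork} use it to find a fixed invariant radius for sharp
functions. Weraarchakul and Zheng \cite{WZ} use it to propagate a certified
distance bound from which they design a new step-size; their construction is the
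closest to Lemma~\ref{lem:comparison}. For affine recurrences, many step-size
rules can be handled together by Chung-type lemmas \cite{JLMQ}. Thus we do not
claim the endpoint principle as new. Our observation is that, with suitable
moving radii, it proves all the distance results of \cite{RGMA} for prescribed
step-sizes by itself, including those previously obtained by other means.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:para} derives the
facts about paraconvex functions that we need. Section~\ref{sec:psm} proves the
comparison lemma and then treats constant, diminishing, and scaled Polyak
step-sizes. Section~\ref{sec:conclusion} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $\mathbb B(z;\epsilon)$ for an open ball, $\dist(x;S)$ for the
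distance to a set $S$, and $\proj_S(x)$ for the set of nearest points in $S$.
If $S$ is nonempty, closed, and convex, then $\proj_S$ is single-valued and
nonexpansive. For a function $h$ that is Lipschitz near $x$, put
\[
 h^\circ(x;v):=\limsup_{z\to x,\ t\downarrow0}\frac{h(z+tv)-h(z)}{t},\qquad
 \partial h(x):=\{\zeta:\langle\zeta,v\rangle\le h^\circ(x;v)
                  \text{ for all }v\}.
\]
The Clarke subdifferential $\partial h(x)$ is nonempty
\cite[Proposition~2.1.2]{Clarke}.

\subsection{H\"olderian error bound condition}

Let $f^*$ be the optimal value of \eqref{eq:problem}, and abbreviate
\[
   d(x):=\dist(x;\Xs),\qquad \Delta(x):=f(x)-f^*.
\]

\begin{defin}
Suppose $\Xs\neq\emptyset$. The function $f$ satisfies the \emph{H\"olderian
error bound} (HEB) of order $\delta\in(0,1]$ with constant $\mu>0$ if, with
$p:=1/\delta$,
\begin{equation}\label{eq:heb}
   \mu\,d(x)^p\le\Delta(x)\qquad\text{for all }x\in X.
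\end{equation}
\end{defin}

\section{Basic properties of paraconvex functions and optimization}
\label{sec:para}

\subsection{Basic properties of paraconvex functions}

\begin{defin}
Let $S$ be convex, $\nu\in(0,1]$, and $\rho>0$. A function $h:S\to\R$ is
\emph{$\nu$-paraconvex with constant $\rho$} if, for all $x,y\in S$ and
$t\in[0,1]$,
\begin{equation}\label{eq:para}
   h((1-t)x+ty)\le(1-t)h(x)+th(y)+\rho\min\{t,1-t\}\|x-y\|^{1+\nu}.
\end{equation}
\end{defin}

The two facts below are known; see \cite{CS,Jourani,RGMA}. The textbook proofs
for convex functions apply with an extra error term, and we include them for
completeness.

\begin{prop}[\textbf{Lipschitz property and subgradient inequality}]
\label{prop:subgradient}
Let $h$ be $\nu$-paraconvex with constant $\rho$ on an open convex set $S$.
Then $h$ is locally Lipschitz on $S$, and
\begin{equation}\label{eq:subgradient}
   \langle\zeta,y-x\rangle\le h(y)-h(x)+\rho\|y-x\|^{1+\nu}
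   \qquad\text{for all }x,y\in S,\ \zeta\in\partial h(x).
\end{equation}
\end{prop}

\begin{proof}
Take a closed cube $Q\subset S$ with center $z$, and let
$e:=\rho(\diam Q)^{1+\nu}$. For $j\ge1$, each point of a $j$-dimensional face
lies on a segment between two $(j-1)$-dimensional faces. Hence, by
\eqref{eq:para}, $h$ exceeds its largest vertex value by at most $ne$ on $Q$.
Since also $h(x)\ge2h(z)-h(2z-x)-e$, we have $|h|\le M$ on $Q$ for some $M$.
Let $\mathbb B(z;3\epsilon)\subset Q$. For distinct
$x,y\in\mathbb B(z;\epsilon)$, write $y=(1-t)x+tw$ with
$t=\|y-x\|/(2\epsilon)<1$. Then $\|w-x\|=2\epsilon$, so $w\in Q$, and
\eqref{eq:para} gives $h(y)-h(x)\le t(2M+e)$. Thus $h$ is Lipschitz near $z$.

Now let $x,y\in S$ and $v=y-x$. For $z$ near $x$ and $t\in(0,1)$,
\eqref{eq:para} gives
\[
   \frac{h(z+tv)-h(z)}{t}\le h(z+v)-h(z)+\rho\|v\|^{1+\nu}.
\]
Taking the upper limit as $z\to x$ and $t\downarrow0$ proves
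\eqref{eq:subgradient}.
\end{proof}

\begin{rem}
Although we shall not need it, the local-to-global result
\cite[Theorem~3.7]{RGMA} also has a short proof. It says that a locally
Lipschitz function $h$ on an open set $U$ is $\nu$-paraconvex on every compact
convex $S\subset U$, provided each point of $U$ has a ball on which
\[
   G:=h((1-t)x+ty)-(1-t)h(x)-th(y)\le C\,t(1-t)\|x-y\|^{1+\nu}
\]
for some $C$. Cover $S$ by finitely many such balls. Let $\epsilon$ be a
Lebesgue number of the cover and $\ell$ a Lipschitz constant of $h$ on $S$.
If $x,y\in S$ and $\|x-y\|<\epsilon$, one of the finitely many local
inequalities applies. Otherwise,
$G\le2\ell\,t(1-t)\|x-y\|\le2\ell\epsilon^{-\nu}t(1-t)\|x-y\|^{1+\nu}$.
\end{rem}

\subsection{Paraconvex optimization: A tube around the global minima}

From now on we work in the setting of \cite{RGMA}.

\begin{ass}\label{ass:main}
The set $X$ is nonempty, closed, and convex, and $\Xs\ne\emptyset$. The function
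$f$ is $\nu$-paraconvex with constant $\rho$ on an open convex set containing
$X$, and it satisfies the HEB \eqref{eq:heb} with $1/(1+\nu)<\delta\le1$.
\end{ass}

Thus $1\le p<1+\nu\le2$. By Proposition~\ref{prop:subgradient}, $f$ is
continuous on $X$, so $\Xs$ is closed. We exclude the trivial case $X=\Xs$.
For $\gamma\in(0,1]$, define
\[
   R_\gamma:=\Big(\frac{\gamma\mu}{\rho}\Big)^{\frac1{1+\nu-p}}
            =\Big(\frac{\gamma\mu}{\rho}\Big)^{\frac{\delta}{\delta(1+\nu)-1}},
   \qquad
   \T_\gamma:=\{x\in X:d(x)<R_\gamma\},
\]
and set
\[
   R:=R_{1/2},\qquad
   L:=\sup\{\|\zeta\|:\zeta\in\partial f(x),\ x\in\T_1\},\qquad
   \tau:=\mu/L.
\]
We assume $0<L<\infty$, as is implicit in \cite{RGMA}, where $\tau$ is a
positive number.

\begin{lem}[\textbf{Subgradients in the tube}]\label{lem:tube}
Let $\gamma\in(0,1)$ and $x\in X$ with $d(x)\le R_\gamma$. For all
$\bar x\in\proj_{\Xs}(x)$ and $\zeta\in\partial f(x)$,
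\begin{equation}\label{eq:tube}
   (1-\gamma)\Delta(x)\le\langle\zeta,x-\bar x\rangle\le L\,d(x).
\end{equation}
In particular, $\zeta=0$ implies $x\in\Xs$. Moreover, $\tau\le1$ if $\delta=1$.
\end{lem}

\begin{proof}
Inequality \eqref{eq:subgradient} with $y=\bar x$, and the inclusion
$x\in\T_1$, give
\[
   \Delta(x)-\rho\,d(x)^{1+\nu}\le\langle\zeta,x-\bar x\rangle\le L\,d(x).
\]
This proves \eqref{eq:tube}, because
$\rho\,d(x)^{1+\nu}\le\gamma\mu\,d(x)^p\le\gamma\Delta(x)$.
If $\delta=1$ and $d(x)>0$, the same display gives $\mu-\rho\,d(x)^\nu\le L$.
Since $d$ takes arbitrarily small positive values on the convex set
$X\neq\Xs$, it follows that $\mu\le L$.
\end{proof}

\section{Projected subgradient algorithm for paraconvex problems}
\label{sec:psm}

We study the following scheme.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (PSM). Start from $x_0\in X$. For $k=0,1,\dots$, choose
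$\zeta_k\in\partial f(x_k)$ and $\alpha_k\ge0$, and set
\[
   x_{k+1}=\proj_X\Big(x_k-\alpha_k\frac{\zeta_k}{\|\zeta_k\|}\Big),
\]
with $x_{k+1}=x_k$ if $\zeta_k=0$.}}
\end{center}

Throughout, $\{x_k\}$ is generated by Algorithm~1, and
\[
   d_k:=d(x_k),\qquad D_k:=d_k^2,\qquad \Delta_k:=\Delta(x_k).
\]
For prescribed step-sizes, \cite{RGMA} assumes $x_0\in\T_{1/2}$; we only need
$d_0\le R$. We begin with the standard one-step estimate.

\begin{lem}[\textbf{Basic inequalities}]\label{lem:basic}
If $\gamma\in(0,1)$, $d_k\le R_\gamma$, and $\zeta_k\ne0$, then
\begin{equation}\label{eq:basic1}
   D_{k+1}\le D_k-2(1-\gamma)\frac{\alpha_k\Delta_k}{\|\zeta_k\|}+\alpha_k^2.
\end{equation}
If $d_k\le R$, then
\begin{equation}\label{eq:basic2}
   D_{k+1}\le D_k-\frac{\alpha_k\Delta_k}{L}+\alpha_k^2
          \le D_k-\tau\alpha_kd_k^{\,p}+\alpha_k^2.
\end{equation}
\end{lem}

\begin{proof}
For $\bar x\in\proj_{\Xs}(x_k)$, nonexpansiveness gives
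$D_{k+1}\le\big\|x_k-\bar x-\alpha_k\zeta_k/\|\zeta_k\|\big\|^2$.
Expanding the square and using \eqref{eq:tube} proves \eqref{eq:basic1}.
Taking $\gamma=1/2$ and using $\|\zeta_k\|\le L$ and the HEB gives
\eqref{eq:basic2}. If $\zeta_k=0$, then $D_{k+1}=D_k=\Delta_k=0$, and
\eqref{eq:basic2} is trivial.
\end{proof}

The next lemma contains the only induction on the iterates that we need for
prescribed step-sizes.

\begin{lem}[\textbf{Comparison of radii}]\label{lem:comparison}
Let $K\ge0$ and let $\{b_k\}_{k\ge K}\subset(0,R]$ satisfy $d_K\le b_K$.
Suppose that, for all $k\ge K$,
\begin{gather}
   \alpha_k\le b_{k+1},\tag{C1}\label{C1}\\
   b_k^2-b_{k+1}^2\le\alpha_k\big(\tau b_k^p-\alpha_k\big).\tag{C2}\label{C2}
\end{gather}
Then $d_k\le b_k$ for all $k\ge K$.
\end{lem}

\begin{proof}
Suppose $d_k\le b_k$, and write $D_k=\theta b_k^2$ with $\theta\in[0,1]$.
Since $p\le2$, we have $d_k^{\,p}=\theta^{p/2}b_k^p\ge\theta b_k^p$.
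Hence \eqref{eq:basic2} gives
\[
   D_{k+1}\le\theta\big(b_k^2-\tau\alpha_kb_k^p+\alpha_k^2\big)
             +(1-\theta)\,\alpha_k^2\le b_{k+1}^2,
\]
by \eqref{C2} and \eqref{C1}.
\end{proof}

We take $K=0$ unless stated otherwise. The constant radii $b_k=R$ show that
\begin{equation}\label{eq:invariance}
   d_0\le R\ \text{ and }\
   \sup_k\alpha_k\le\bar\alpha:=\min\{R,\tau R^p\}
   \quad\Longrightarrow\quad d_k\le R\ \text{ for all }k.
\end{equation}
Theorems~4.5--4.7 of \cite{RGMA} assume
$\alpha_k<\min\{1,\min\{1,\tau\}R^p\}$. This implies $\alpha_k\le\bar\alpha$,
because $\min\{1,R^p\}\le R$.

\subsection{PSM with constant step-size}

Here we use radii that relax geometrically toward a threshold. The derivative
estimate in the proof is the one used in \cite[Theorem~1]{JM}.

\begin{thm}[\textbf{Convergence of the constant step-size method}]
\label{thm:constant}
Let $d_0\le R$ and $\alpha_k=\alpha\in(0,\bar\alpha]$ for all $k$. Put
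\[
   D_*:=\Big(\frac\alpha\tau\Big)^{2\delta},\qquad
   q:=1-\frac{\alpha\tau}{2\delta}R^{p-2}<1.
\]
\begin{itemize}
\item[(a)] If $q\ge0$, then
$D_k\le\max\{\alpha^2,\ D_*,\ D_*+q^k(D_0-D_*)\}$ for all $k\ge0$.
\item[(b)] For all integers $j\ge0$ and $k\ge R^2/\alpha^2$, we have
$\min_{j\le i<j+k}\Delta_i\le2L\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $b_k^2$ be the stated maximum. Then $\alpha\le b_k\le R$ and
$d_0\le b_0$, so it remains to check \eqref{C2}. The numbers
\[
   e_k:=b_k^2-D_*=\max\{\alpha^2-D_*,\ 0,\ q^k(D_0-D_*)\}
\]
are nonnegative and satisfy $e_{k+1}\ge qe_k$. The derivative of
$t\mapsto t^{p/2}$ is at least $\frac p2R^{p-2}$ on $(0,R^2]$, and
$\alpha=\tau D_*^{p/2}$. Therefore
\[
   \alpha(\tau b_k^p-\alpha)=\alpha\tau\big(b_k^p-D_*^{p/2}\big)
   \ge(1-q)e_k\ge e_k-e_{k+1}=b_k^2-b_{k+1}^2.
\]

(b) By \eqref{eq:invariance}, we may sum the first inequality in
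\eqref{eq:basic2} over $j\le i<j+k$. This gives
$\frac{k\alpha}{L}\min_i\Delta_i\le R^2+k\alpha^2\le2k\alpha^2$.
\end{proof}

Part (b) contains \cite[Theorem~4.5]{RGMA}. Theorem~4.3 there assumes
\[
   0<\alpha<\min\Big\{\frac{2\delta}{\tau}R^{2-p},\
        \frac{\tau R^p}{(1+\tau^{2\delta})^{p/2}},\ 1\Big\}.
\]
The first bound says that $q>0$. The other two give
$\alpha^2+D_*\le\alpha^{2\delta}+D_*<R^2$, and hence $\alpha\le\bar\alpha$.
Part (a) now yields the conclusions of that theorem:
\[
   D_k\le\max\{D_0,\alpha^2+D_*\}\le R^2,\qquad
   D_k-D_*\le\max\{q^k(D_0-D_*),\alpha^2\}.
\]
The same applies to \cite[Corollary~4.4]{RGMA}, where $\delta=1$ and
$\alpha<\tau R/\sqrt2$: since $\tau\le1$, we again have $q>0$ and
$\alpha^2+D_*<R^2$.

\subsection{PSMs with diminishing step-sizes}

For general diminishing step-sizes, we let the squared radius decrease in
proportion to the sum of the step-sizes. Conclusions of this kind are classical
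for convex functions; see \cite[Chapter~2]{Shor}.

\begin{thm}[\textbf{Convergence of the nonsummable diminishing method}]
\label{thm:nd}
Let $d_0\le R$, $0\le\alpha_k\le\bar\alpha$, $\alpha_k\to0$, and
$\sum_k\alpha_k=\infty$. Then $d_k\to0$ and $f(x_k)\to f^*$, and every cluster
point of $\{x_k\}$ belongs to $\Xs$.
\end{thm}

\begin{proof}
By \eqref{eq:invariance}, $d_k\le R$ for all $k$. Fix $\epsilon\in(0,R]$, and
choose $K$ such that $\alpha_k\le\min\{\epsilon,\frac12\tau\epsilon^p\}$ for
$k\ge K$. For these $k$, define $b_k>0$ by
\[
   b_k^2:=\max\Big\{\epsilon^2,\
        R^2-\tfrac12\tau\epsilon^p\sum_{i=K}^{k-1}\alpha_i\Big\}.
\]
Then $b_K=R$, $\alpha_k\le\epsilon\le b_{k+1}$, and
$b_k^2-b_{k+1}^2\le\frac12\tau\epsilon^p\alpha_k
 \le\alpha_k(\tau b_k^p-\alpha_k)$.
Lemma~\ref{lem:comparison} gives $d_k\le b_k$, and $b_k=\epsilon$ for large $k$.
Thus $d_k\to0$. Finally, $\Delta_k\le2Ld_k$ by \eqref{eq:tube}, and $\Xs$ is
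closed.
\end{proof}

This contains \cite[Theorem~4.6]{RGMA}, which asserts
$\liminf d_k=\liminf\Delta_k=0$, convergence of the best function values, and an
optimal cluster point when $\{x_k\}$ is bounded. It also contains
\cite[Theorem~4.7]{RGMA}, which obtains $d_k\to0$ and $\Delta_k\to0$ under the
stronger hypothesis $\sum_k\alpha_k^2<\infty$.

In the next two theorems, the radius is a constant multiple of
$\alpha_k^\delta$.

\begin{thm}[\textbf{Convergence rates of the diminishing method}]
\label{thm:power}
Let $\alpha_k=\lambda(k+k_0)^{-r}$ and $s:=1-2r(1-\delta)$, with one of the
following choices of parameters:
\begin{itemize}
\item[(a)] $0<r<1$, $\lambda>0$,
$A=2^{\delta r}\sqrt{(2\lambda/\tau)^{2\delta}+\lambda^2}$, and
$k_0\ge\max\big\{1,\big(\frac{4\delta rA^{2-p}}{\lambda\tau}\big)^{1/s}\big\}$;
\item[(b)] $\delta<1$, $r=\frac1{2(1-\delta)}$,
$A=(8\delta r/\tau^2)^{\delta r}$, $\lambda=\frac12\tau A^p$, and
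$k_0\ge4\delta r$.
\end{itemize}
If $d_0\le Ak_0^{-\delta r}\le R$, then $d_k\le A(k+k_0)^{-\delta r}$ for all
$k\ge0$.
\end{thm}

\begin{proof}
In both cases we have $s\ge0$ and
\begin{equation}\label{eq:parameters}
   2\lambda\le\tau A^p,\qquad
   2\delta rA^2\le\tfrac12\lambda\tau A^pk_0^s.
\end{equation}
In case (a), $s>0$ because $\delta>1/2$, and \eqref{eq:parameters} is immediate.
In case (b), $s=0$ and $A^{2p-2}=8\delta r/\tau^2$, so both relations are
equalities and $\lambda^2=2\delta rA^2$.

Write $t=k+k_0$ and take $b_k=At^{-\delta r}$. Convexity of
$t\mapsto t^{-2\delta r}$, the identity $2\delta r+1=s+2r$, and
\eqref{eq:parameters} give
\[
   b_k^2-b_{k+1}^2\le\frac{2\delta r}{t}\,b_k^2
   =2\delta rA^2t^{-s-2r}
   \le\tfrac12\tau\alpha_kb_k^p
   \le\alpha_k(\tau b_k^p-\alpha_k),
\]
which is \eqref{C2}. For \eqref{C1} in case (a), the bounds $t\ge1$ and
$\lambda\le2^{-\delta r}A$ give $\alpha_k\le A(2t)^{-\delta r}\le b_{k+1}$.
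In case (b), $2\delta r/t\le1/2$, so the first inequality in the display gives
\[
   \alpha_k^2=\frac{2\delta r}{t}\,b_k^2
   \le\Big(1-\frac{2\delta r}{t}\Big)b_k^2\le b_{k+1}^2.\qedhere
\]
\end{proof}

Cases (a) and (b) contain \cite[Theorems~4.8 and~4.9]{RGMA}, respectively. There
$k_0$ is the smallest number that satisfies the bounds above and
$Ak_0^{-\delta r}\le R$. The additional hypothesis
$d_0\le(2\lambda/\tau)^\delta$ of Theorem~4.8 is not needed.

\begin{thm}[\textbf{Convergence rate of the geometrically decaying method}]
\label{thm:geometric}
Let $\delta=1$, $0<\beta<1/2$, and $0<\lambda\le\tau R/2$. Put
\[
   q:=\sqrt{1-\tfrac14(1-2\beta)\tau^2},\qquad
   A:=\max\{2\lambda/\tau,\ d_0\},\qquad \alpha_k:=\lambda q^k.
\]
If $d_0\le R$ and $d_0\le\dfrac{2\lambda}{\tau(1-\sqrt{2\beta})}$, then
$d_k\le Aq^k$ for all $k\ge0$.
\end{thm}

\begin{proof}
Take $b_k=Aq^k\le R$, so that $\alpha_k=zb_k$ with $z:=\lambda/A$.
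The hypotheses give $0\le\frac\tau2-z\le\frac\tau2\sqrt{2\beta}$.
Since $\tau\le1$, we have $z\le\frac12\le q$, which is \eqref{C1}. Also,
\[
   z(\tau-z)=\frac{\tau^2}4-\Big(\frac\tau2-z\Big)^2
   \ge\frac{(1-2\beta)\tau^2}4=1-q^2,
\]
and multiplying by $b_k^2$ gives \eqref{C2}.
\end{proof}

Because $\tau\sqrt{2\beta}=\sqrt{\tau^2-4(1-q^2)}$, this is
\cite[Theorem~4.10]{RGMA} without its restrictions $\tau\ne1$ and
$\beta>(5\tau^2-4)/(2\tau^2)$.

\subsection{PSM with scaled Polyak step-size}

For this rule the distances are monotone, so no comparison sequence is needed.
The one-step calculation is that of \cite{Polyak69,DDMP,RGMA}. The estimate of
reciprocal powers in part (d) is also standard; see, e.g.,
\cite[Theorem~1]{WZ}.

\begin{thm}[\textbf{Convergence rate of the scaled Polyak method}]
\label{thm:polyak}
Let $\sigma>1/2$, $0<\gamma<\frac{2\sigma-1}{2\sigma}$, and $x_0\in\T_\gamma$.
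Take $\alpha_k=\Delta_k/(\sigma\|\zeta_k\|)$, with $\alpha_k=0$ if $\zeta_k=0$,
and put
\[
   \kappa:=2\sigma(1-\gamma)-1>0,\qquad c:=\kappa\tau^2/\sigma^2.
\]
Then the following statements hold.
\begin{itemize}
\item[(a)] For all $k\ge0$, $x_k\in\T_\gamma$ and
$D_{k+1}\le\big(1-c\,d_k^{\,2p-2}\big)D_k$.
\item[(b)] The sequence $\{d_k\}$ is nonincreasing, and strictly decreasing
while it is positive. Moreover, $d_k\to0$ and $f(x_k)\to f^*$.
\item[(c)] If $\delta=1$, then $0<c<1$ and $d_{k+1}\le\sqrt{1-c}\;d_k$.
\item[(d)] If $\delta<1$, then
$D_k\le\big((p-1)ck\big)^{-\delta/(1-\delta)}$ for all $k\ge1$.
\item[(e)] For all $k\ge0$,
$\displaystyle\min_{0\le i\le k}\Delta_i
 \le\frac{\sigma Ld_0}{\sqrt{\kappa(k+1)}}$.
\end{itemize}
\end{thm}

\begin{proof}
If $x_k\in\T_\gamma$, then \eqref{eq:basic1}, the bound $\|\zeta_k\|\le L$, and
the HEB give
\begin{equation}\label{eq:polyak}
   D_{k+1}\le D_k-\kappa\alpha_k^2
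   \le D_k-\frac{\kappa\Delta_k^2}{\sigma^2L^2}
   \le D_k-cD_k^p;
\end{equation}
all terms vanish if $\zeta_k=0$. In particular $x_{k+1}\in\T_\gamma$, so
\eqref{eq:polyak} holds for all $k$. This proves (a) and the monotonicity in
(b). It also proves (c), since $\kappa\le\sigma^2(1-\gamma)^2$ and $\tau\le1$
in that case.

Summing \eqref{eq:polyak} yields
$\sum_{i\ge0}\Delta_i^2\le\sigma^2L^2D_0/\kappa$. This gives (e) and
$\Delta_k\to0$, whence $d_k\to0$ by the HEB.

For (d), we may assume $D_k>0$. For $i<k$, convexity of $t\mapsto t^{1-p}$ and
\eqref{eq:polyak} give
\[
   D_{i+1}^{1-p}-D_i^{1-p}\ge(p-1)D_i^{-p}(D_i-D_{i+1})\ge(p-1)c.
\]
Sum over $i<k$ and use $1/(p-1)=\delta/(1-\delta)$.
\end{proof}

This is \cite[Theorem~4.11]{RGMA}, with an explicit constant in (d) that is
valid from the first iteration.

\begin{rem}
The best value after $k$ steps is defined in \cite{RGMA} as a minimum over
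$1\le i\le k$, but the proof of (e) there includes $i=0$. That index cannot be
omitted. Consider the norm $f(u,v)=\max\{|u|,|24v-7u|/25\}$ on $X=\R^2$, for
which $\delta=L=1$. Take $\sigma=1$, $\gamma=1/20$, $x_0=(3,4)$, and
$\zeta_0=(1,0)$. Since $f$ is convex, $\rho$ can be chosen so small that
$x_0\in\T_\gamma$. Then $x_1=(0,4)$ and $\Delta_1=3.84$, whereas the right-hand
side of (e) for $k=1$ is $5/\sqrt{1.8}<3.73$.
\end{rem}

\section{Concluding remarks}\label{sec:conclusion}

We have proved all the convergence theorems of \cite{RGMA} from two estimates.
Paraconvexity and the error bound give the one-step inequality of
Lemma~\ref{lem:basic}, and the bound $\theta^{p/2}\ge\theta$ on $[0,1]$ gives
the comparison in Lemma~\ref{lem:comparison}. The comparison step loses nothing:
conditions \eqref{C1} and \eqref{C2} say exactly that the last expression in
\eqref{eq:basic2} is at most $b_{k+1}^2$ when $d_k=0$ and when $d_k=b_k$.
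To analyze another prescribed step-size rule, it suffices to find radii
satisfying these two conditions.

\end{document}
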